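\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}

\title{Why are Kalman-Filter Restless Bandits Indexable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dance and Silander that the Whittle
index of the scalar Kalman-filter bandit is a continuous and non-decreasing
function of the error variance. Earlier proofs determine the action sequences of
threshold policies and then exploit their palindromic structure. We never
determine these sequences. Instead, we use a {\it stochastic dominance} between
two orbits, which follows by induction from the fact that one linear operator
preserves monotonicity. The same operator shows that the index is Lipschitz and
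that threshold policies are optimal.
\end{abstract}

\section{Introduction}
We consider a sensor that is shared between several random walks, each tracked by
a Kalman filter. Deciding where to point the sensor is a {\it restless bandit}
problem. Whittle's heuristic~\cite{Whittle88} treats each walk, or arm,
separately. It finds the price of an observation at which observing and not
observing are equally good, and serves the arm for which this price is highest.
The price is called the {\it Whittle index}. An arm is {\it indexable} if
observing is optimal below that price and not observing is optimal above it.

Dance and Silander~\cite{DS15} proved that the index is continuous and
non-decreasing, and so obtained indexability under the assumption that threshold
policies are optimal. They first show that threshold policies generate mechanical
words. Identities for matrix products along palindromes then give a majorisation
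inequality, and a separate study of neighbouring words in the Christoffel tree
gives continuity. In~\cite{DS19} they removed the assumption by means of a
verification theorem of Ni\~no-Mora~\cite{NM20}, and they also covered more
general costs and dynamics, which we do not treat. That proof again rests on
words, palindromes and majorisation. It is the proof cited in recent work on the
model~\cite[Section~5.3]{NM26}, and we know of no simpler one.

This paper proves the whole theorem of~\cite{DS15}, and the optimality of
threshold policies, without combinatorics on words, matrix identities or a
verification theorem. The only analytic fact we need beyond calculus is that a
Lipschitz function is differentiable almost everywhere and is the integral of its
derivative. We define the index (Section~2), state the result and explain the
idea (Section~3), give the proof (Section~4) and close with some questions
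(Section~5).

\section{Problem and Index}
Indexability is a property of a single arm, so we fix one. Its state is the error
variance $x\in\R_+:=[0,\infty)$. The passive action $u=0$ and the active action
$u=1$ give observations of precision $a$ and $b$ respectively, where $b>a\ge0$.
They move the state to
\[
\phi_0(x):=\frac{x+1}{ax+a+1}\qquad\text{and}\qquad
\phi_1(x):=\frac{x+1}{bx+b+1}.
\]
We have $0<\phi_1(x)<\phi_0(x)\le x+1$ and
\begin{equation}\label{phi}
\frac1{\phi_u(x)}=\frac1{x+1}+a+(b-a)u,\qquad
\phi_u'(x)=\left(\frac{\phi_u(x)}{x+1}\right)^2\in(0,1].
\end{equation}
An {\it orbit} is a sequence $(x_t,u_t)_{t\ge0}$ with $x_{t+1}=\phi_{u_t}(x_t)$.
Fix a discount factor $\beta\in(0,1)$ and put $L:=1/(1-\beta)$. As
$x_t\le x_0+t$, discounted sums of states converge.

\medskip\noindent{\bf Single-Arm Problem.}
Given a weight $w\ge0$, an observation cost $h\in\R$ and a price $\nu\in\R$, the
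cost of an orbit is $\sum_{t\ge0}\beta^t\{wx_t+(h+\nu)u_t\}$. Let $Q(x,u|\nu)$ be
the infimum of this cost over orbits with $(x_0,u_0)=(x,u)$, and let
\[
\Delta(x,\nu):=Q(x,0|\nu)-Q(x,1|\nu).
\]
As usual in discounted dynamic programming, an orbit is optimal if each $u_t$
minimises $Q(x_t,\cdot|\nu)$.

\medskip\noindent{\bf Threshold Orbits and the Index.}
For a state $x\in\R_+$ and a threshold $s\in\R_+$, the {\it $(x,s)$-pair}
consists of the two orbits $(x_t,u_t)$ and $(y_t,v_t)$ with
\[
x_0=y_0=x,\qquad u_0=0,\quad v_0=1,\qquad
u_t=\I{x_t>s},\quad v_t=\I{y_t\ge s}\quad\text{for $t\ge1$.}
\]
Its discounted differences in variance and in work are
\[
N(x,s):=\sum_{t\ge1}\beta^t(x_t-y_t),\qquad
W(x,s):=\sum_{t\ge0}\beta^t(v_t-u_t).
\]
The index of~\cite{DS15} is\footnote{We label an action by the time of the state
in which it is taken, as in the definition of $Q$ in~\cite{DS15}. Labelling it by
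the time of the state it produces multiplies $W$ by the constant $\beta$, which
affects neither continuity nor monotonicity.}
\begin{equation}\label{index}
\lambda^W(x):=w\lambda(x)-h,\qquad\text{where}\quad
\lambda(x):=\frac{N(x,x)}{W(x,x)}.
\end{equation}

\section{Main Result, Key Concepts and Intuition}
\begin{theorem}\label{main}
Let $b>a\ge0$, $w\ge0$, $h\in\R$ and $0<\beta<1$.
\begin{enumerate}
\item[(a)] The function $\lambda^W$ of~\eqref{index} is well defined, Lipschitz
continuous and non-decreasing on $\R_+$. It is strictly increasing if $w>0$.
\item[(b)] For all $x\in\R_+$ and $\nu\in\R$, the numbers $\Delta(x,\nu)$ and
$\lambda^W(x)-\nu$ have the same sign ($-$, $0$ or $+$). Thus the arm is
indexable with Whittle index $\lambda^W$, and for each price a threshold policy
$u_t=\I{x_t\ge s}$ with $s\in[0,\infty]$ is optimal.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of~\cite{DS15}, in which the optimality of threshold
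policies is a hypothesis. The proof is built on one concept.

\medskip\noindent{\bf The Gluing Operator.}
For $g:\R_+\to\R$, write $\delta g(x):=g(\phi_0(x))-g(\phi_1(x))$. If we compose
$g$ with one step of the policy with threshold $s$, the result drops by
$\delta g(s)$ at $s$. We close this gap by raising the right-hand branch:
\begin{equation}\label{P}
P_sg(x):=\begin{cases}
g(\phi_0(x))&\text{if $x\le s$,}\\
g(\phi_1(x))+\delta g(s)&\text{if $x\ge s$.}
\end{cases}
\end{equation}
The two formulas agree at $x=s$, and $\phi_0,\phi_1$ are increasing and
$1$-Lipschitz. Hence the linear operator $P_s$ {\it maps non-decreasing functions
to non-decreasing functions, and $1$-Lipschitz functions to $1$-Lipschitz
functions.}

\medskip\noindent{\bf Intuition.}
In the $(s,s)$-pair, the orbit that starts with an active step never falls behind
in its count of active steps. Through $P_s$, this implies that
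$(x_1,\dots,x_n)$ stochastically dominates $(y_1,\dots,y_n)$, although single
differences $x_t-y_t$ may have either sign. The majorisation inequality needed to
sign the slope of the index is just this dominance for the test function
$-\log(1+1/x)$. Finally, $P_s$ evaluates the threshold policy at the price
$\lambda(s)$. So the value function at that price is Lipschitz, and moving the
threshold slightly has little effect, however the actions change.

Several ingredients are borrowed. Writing the slope as a difference of sums of
inverse squares, and comparing partial sums of their denominators, is the plan
of~\cite{DS15}. Summation by parts is the classical way to use such a
comparison~\cite{MOA11}. Positivity of $W$ is one of Ni\~no-Mora's
conditions~\cite{NM20} and was proved for this model in~\cite{DS19}.
Identity~\eqref{tele} below is the performance-difference identity of dynamic
programming (see~\cite{KL02}), and our deduction of (b) from (a) is a
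differential form of Ni\~no-Mora's argument (see~\cite[equation~(17)]{NM26}).
The simplification comes from the use of $P_s$ in Propositions~\ref{dom}
and~\ref{move}.

\section{Proof of Main Result}
\subsection{Counting Active Steps}
\begin{proposition}\label{count}
For any $(x,s)$-pair, $m_t:=\sum_{k=0}^{t-1}(v_k-u_k)\ge0$ for all $t\ge1$.
Consequently $1/L\le W(x,s)\le L$.
\end{proposition}
\begin{proof}
For $t\ge1$ put
\[
\rho_t:=\frac{1/y_t-1/x_t}{b-a},\qquad
\theta_t:=\frac{x_ty_t}{(x_t+1)(y_t+1)}\in(0,1).
\]
By~\eqref{phi} we have $\rho_1=m_1=1$ and
\[
\rho_{t+1}=\theta_t\rho_t+v_t-u_t,\qquad m_{t+1}=m_t+v_t-u_t .
\]
We show by induction that $m_t\ge0$ and $\theta_t\rho_t<m_t$. This is true for
$t=1$, so suppose it is true for $t$. If $m_t\ge1$ then $m_{t+1}\ge0$. If $m_t=0$
then $\rho_t<0$, so $x_t<y_t$, so $u_t\le v_t$ and again $m_{t+1}\ge0$. The
recursions also give $\rho_{t+1}<m_{t+1}$, whence
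$\theta_{t+1}\rho_{t+1}<\theta_{t+1}m_{t+1}\le m_{t+1}$.

Finally, $W(x,s)=(1-\beta)\sum_{t\ge0}\beta^tm_{t+1}\ge1-\beta$, and
$W(x,s)\le L$ as $v_t-u_t\le1$.
\end{proof}

\subsection{Dominance}
In this subsection $(x_t,u_t)$ and $(y_t,v_t)$ form the $(s,s)$-pair.

\begin{proposition}\label{dom}
Suppose $g:\R_+\to\R$ is non-decreasing and $n\ge0$. Then
\[
S_n(g):=\sum_{t=0}^n\bigl(g(x_t)-g(y_t)\bigr)\ge0 .
\]
\end{proposition}
\begin{proof}
As $x_0=y_0$, we have $S_0(g)=0$. Either formula in~\eqref{P} may be used at $s$,
so for all $t\ge0$,
\[
g(x_{t+1})=P_sg(x_t)-u_t\,\delta g(s),\qquad
g(y_{t+1})=P_sg(y_t)-v_t\,\delta g(s).
\]
Subtracting and summing over $t=0,\dots,n$ gives
\[
S_{n+1}(g)=S_n(P_sg)+m_{n+1}\,\delta g(s).
\]
Here $P_sg$ is non-decreasing, $m_{n+1}\ge0$ and $\delta g(s)\ge0$. The claim
follows by induction on $n$, for all $g$ at once.
\end{proof}

Now define
\[
d_t:=\prod_{k=0}^{t-1}\frac{x_k+1}{x_{k+1}},\qquad
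e_t:=\prod_{k=0}^{t-1}\frac{y_k+1}{y_{k+1}}.
\]
These sequences are non-decreasing, with $d_0=e_0=1$. By~\eqref{phi} and the
chain rule,
\begin{equation}\label{chain}
(\phi_{u_{t-1}}\circ\dots\circ\phi_{u_0})'(s)=d_t^{-2},\qquad
(\phi_{v_{t-1}}\circ\dots\circ\phi_{v_0})'(s)=e_t^{-2}.
\end{equation}

\begin{proposition}\label{slope}
For any $s\in\R_+$, we have
$\kappa(s):=\sum_{t\ge1}\beta^t(d_t^{-2}-e_t^{-2})>0$.
\end{proposition}
\begin{proof}
Summing $d_{t+1}x_{t+1}-d_tx_t=d_t$ over $t=0,\dots,n$ gives
\[
s+\sum_{t=0}^nd_t=d_{n+1}x_{n+1}=(s+1)\prod_{t=1}^n\left(1+\frac1{x_t}\right),
\]
and likewise for $e_t$ and $y_t$. All states after time $0$ are at least
$\phi_1(0)>0$. So Proposition~\ref{dom} with
$g(z):=-\log(1+1/\max\{z,\phi_1(0)\})$ shows that
\[
E_n:=\sum_{t=1}^n(e_t-d_t)\ge0\qquad\text{for all $n\ge1$.}
\]
Also $E_1=(b-a)(s+1)>0$. The weights
$\gamma_t:=\beta^t(d_t^{-2}e_t^{-1}+d_t^{-1}e_t^{-2})$ are positive and strictly
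decreasing, so for $n\ge2$ summation by parts gives
\begin{align*}
\sum_{t=1}^n\beta^t(d_t^{-2}-e_t^{-2})&=\sum_{t=1}^n\gamma_t(e_t-d_t)\\
&=\gamma_nE_n+\sum_{t=1}^{n-1}(\gamma_t-\gamma_{t+1})E_t
\ \ge\ (\gamma_1-\gamma_2)E_1>0 .
\end{align*}
Now let $n\to\infty$.
\end{proof}

\subsection{Moving the Threshold}
Fix $s\in\R_+$, and put $g_0(x):=x$ and $g_{t+1}:=P_sg_t$. Each $g_t$ is
non-decreasing and $1$-Lipschitz. Moreover $0\le g_t(x)\le x+t$, by induction,
since $g_{t+1}(0)=g_t(\phi_0(0))$. So we may define
\[
V_s:=\sum_{t\ge0}\beta^tg_t,\qquad
\mu_s:=\beta\,\delta V_s(s),\qquad
D_s(x):=\beta\,\delta V_s(x)-\mu_s .
\]
The function $V_s$ is non-decreasing and $L$-Lipschitz. The function $D_s$ is a
difference of two such functions, so it is $L$-Lipschitz, and $D_s(s)=0$.

By linearity $V_s(x)=x+\beta P_sV_s(x)$, which by~\eqref{P} equals
$x+\beta V_s(\phi_0(x))-\I{x>s}D_s(x)$. Hence for either action $u$,
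\[
x+\mu_su+\beta V_s(\phi_u(x))-V_s(x)=(\I{x>s}-u)D_s(x).
\]
Taking the discounted sum along an {\it arbitrary} orbit gives
\begin{equation}\label{tele}
\sum_{t\ge0}\beta^t(x_t+\mu_su_t)
=V_s(x_0)+\sum_{t\ge0}\beta^t(\I{x_t>s}-u_t)D_s(x_t).
\end{equation}

Let $\Phi_t$ be the finite set of compositions of $t$ maps from
$\{\phi_0,\phi_1\}$, and let $\Phi:=\bigcup_{t\ge1}\Phi_t$. Let $\tau(x,r,s)$ be
the least $t\ge1$ such that $|\psi(x)-s|\le|r-s|$ for some $\psi\in\Phi_t$, or
$\infty$ if there is none.

\begin{proposition}\label{move}
For all $x,r,s\in\R_+$ we have $\mu_s=\lambda(s)$ and
\begin{equation}\label{key}
\bigl|D_r(x)-D_s(x)+(\lambda(r)-\lambda(s))W(x,r)\bigr|
\le2L^2\beta^{\tau(x,r,s)}|r-s| .
\end{equation}
\end{proposition}
\begin{proof}
Apply~\eqref{tele} to both orbits of the $(x,r)$-pair and subtract. On the left
we get $N(x,r)-\mu_sW(x,r)$. On the right, the terms with $t=0$ contribute
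$D_s(x)$. A term with $t\ge1$ vanishes unless its state lies in the closed
interval between $r$ and $s$. In that case $t\ge\tau(x,r,s)$, and
$|D_s|\le L|r-s|$ at that state. Therefore
\begin{equation}\label{pre}
|N(x,r)-\mu_sW(x,r)-D_s(x)|\le2L^2\beta^{\tau(x,r,s)}|r-s| .
\end{equation}
The case $s=r$ says that $N(x,r)=\mu_rW(x,r)+D_r(x)$, and putting $x=r$ in this
gives $\mu_r=\lambda(r)$ for every $r$. Substituting both facts
in~\eqref{pre} gives~\eqref{key}.
\end{proof}

\subsection{Indexability}
\begin{proof}[Proof of Theorem~\ref{main}(a)]
The index is well defined by Proposition~\ref{count}. It suffices to show that
$\lambda$ is Lipschitz with $\lambda'>0$ almost everywhere. Putting $x=r$
in~\eqref{key} gives
\begin{equation}\label{diag}
\bigl|(\lambda(r)-\lambda(s))W(r,r)-D_s(r)\bigr|
\le2L^2\beta^{\tau(r,r,s)}|r-s| .
\end{equation}
As $|D_s(r)|\le L|r-s|$ and $W(r,r)\ge1/L$, the function $\lambda$ is
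$3L^3$-Lipschitz.

Each $\psi\in\Phi$ is a M\"obius transformation with $\psi(0)>0$, so it has at
most two fixed points. Thus all but countably many $s>0$ satisfy $\psi(s)\ne s$
for every $\psi\in\Phi$. Fix such an $s$. For each $\psi\in\Phi$, continuity
gives $|\psi(r)-s|>|r-s|$ for all $r$ near $s$. As each $\Phi_t$ is finite,
$\tau(r,r,s)\to\infty$ as $r\to s$.

Also, the orbits of the $(s,s)$-pair never return to $s$. So $t$ applications
of~\eqref{P} show that, on a neighbourhood of $s$ which may depend on $t$, the
function $g_t\circ\phi_0$ differs from $\phi_{u_t}\circ\dots\circ\phi_{u_0}$ by a
constant. The same holds for $g_t\circ\phi_1$ and
$\phi_{v_t}\circ\dots\circ\phi_{v_0}$. Hence
$(\delta g_t)'(s)=d_{t+1}^{-2}-e_{t+1}^{-2}$ by~\eqref{chain}. Each $\delta g_t$
is $1$-Lipschitz, so we may take limits term by term:
\[
\frac{D_s(r)}{r-s}
=\sum_{t\ge0}\beta^{t+1}\,\frac{\delta g_t(r)-\delta g_t(s)}{r-s}
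\longrightarrow\kappa(s)\qquad\text{as $r\to s$.}
\]
Dividing~\eqref{diag} by $|r-s|$ now shows that
\[
\frac{\lambda(r)-\lambda(s)}{r-s}\,W(r,r)\longrightarrow\kappa(s)
\qquad\text{as $r\to s$.}
\]
By Propositions~\ref{count} and~\ref{slope}, it follows that
$\lambda'(s)\ge\kappa(s)/L>0$ for almost every $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
If $w=0$ then $\Delta(x,\nu)=-h-\nu=\lambda^W(x)-\nu$. Otherwise, by shifting
the price and rescaling, we may take $w=1$ and $h=0$.

Fix $x$. By~\eqref{key} and part~(a), the function $s\mapsto D_s(x)$ is
Lipschitz. If $s$ is outside the countable set $\{\psi(x):\psi\in\Phi\}$, then
$\tau(x,r,s)\to\infty$ as $r\to s$. So~\eqref{key} and Proposition~\ref{count}
give $\partial D_s(x)/\partial s\le-\lambda'(s)/L<0$ for almost every $s$. Thus
$D_s(x)$ is strictly decreasing in $s$. As $D_x(x)=0$, it has the sign of $x-s$.

{\it Prices $\nu=\lambda(s)$.} We now know that every term of the last sum
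in~\eqref{tele} is non-negative, and all of them vanish if $u_t=\I{x_t\ge s}$.
So this policy is optimal and $V_s$ is the optimal cost. Therefore
$\Delta(x,\nu)=D_s(x)$, which has the sign of $x-s$ and hence of
$\lambda(x)-\nu$.

{\it Prices $\nu<\lambda(0)$.} Being always active is optimal at the price
$\lambda(0)$. An orbit that starts passively has a value of $\sum_t\beta^tu_t$
that is smaller by at least $1$. So $\Delta(x,\nu)\ge\lambda(0)-\nu>0$.

{\it Prices $\nu\ge\bar\lambda:=\sup\lambda$, if this is finite.} As $Q$ is
$L$-Lipschitz in the price, $\Delta(x,\bar\lambda)=\lim_{s\to\infty}D_s(x)<0$
for every $x$. So being always passive is optimal at the price $\bar\lambda$. An
orbit that starts actively has $\sum_t\beta^tu_t\ge1$, so
$\Delta(x,\nu)\le\bar\lambda-\nu<0$ for $\nu>\bar\lambda$.

By part~(a) these cases cover all prices. Finally, it is optimal to be active
exactly on $\{x:\lambda^W(x)\ge\nu\}$, which is a closed half-line or empty.
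\end{proof}

\section{Further Work}
Given the conclusion of Proposition~\ref{count}, Proposition~\ref{dom} holds for
any increasing maps $\phi_1\le\phi_0$, so it may be useful for other
deterministic bandits with a real state. It would be interesting to know whether
the approach covers all the costs and dynamics of~\cite{DS19} equally briefly.
Our constants blow up as $\beta\to1$, so the average-cost questions raised
in~\cite{NM26} would need sharper estimates. Lastly, the gluing operator relies
on the threshold being a single point, and we do not know what should replace it
for filters in several dimensions.

\end{document}
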